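# Small mixed-integer formulations of the matching polytope need linearly many integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_n$ be the perfect matching polytope of the complete graph on $n$ vertices. We study descriptions of $P_n$ as an affine image of the convex hull of those points of a polyhedron $Q$ at which $k$ given affine functions are integral. We prove that there are constants $c,C>0$ such that, for all large even $n$ and all $k\le cn$, the polyhedron $Q$ needs at least $2^{c\,n^{1-Ck/n}}$ inequalities. Hence, for every fixed $\delta>0$, a description with at most $2^{n^{1-\delta}}$ inequalities has $\Omega(n)$ integer variables. A description of polynomial size with $O(n)$ integer variables is known, so this closes the logarithmic gap left by Cevallos, Weltge and Zenklusen in this range of sizes. The proof uses Gromov's waist inequality to eliminate all integer variables at once. We also show that, for every $\varepsilon>0$ and large $n$, a lattice closure of the fractional perfect matching polytope in the original space needs $2^{(1-\varepsilon)n}$ mixed-lattices to give $P_n$, if their lattice-dimension is at most a sufficiently small constant times $n$.

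**Mathematics Subject Classification** 90C11 · 90C57 · 68Q17

## 1 Introduction

A *mixed-lattice* of lattice-dimension at most $k$ is a set $M=\{x: Wx\in\mathbb Z^k\}$, where $W$ is an integral matrix with $k$ rows. Dash, Günlük and Morán [6] studied the closure
$$\mathrm{Cl}(P,\mathcal M)=\bigcap_{M\in\mathcal M}\mathrm{conv}(P\cap M)$$
of a rational polyhedron $P$ with respect to a family $\mathcal M$ of such sets. They proved that a finite subfamily always gives the same closure. Their paper ends by comparing closures with the reformulations of Bader et al. [1], which use a single mixed-lattice, and the example is matching. By Edmonds' theorem [8], mixed-lattices of lattice-dimension one cut the fractional perfect matching polytope down to the perfect matching polytope $P_n$. A single mixed-lattice must have large lattice-dimension to do the same.

How large it must be, when additional variables and inequalities are allowed, is a basic question on the expressive power of mixed-integer programming. Rothvoss [15] proved that $2^{\Omega(n)}$ inequalities are needed if there are no integer variables. Hildebrand, Weismantel and Zenklusen [10] showed that formulations of polynomial size need $\Omega(\sqrt{n/\log n})$ integer variables. Cevallos, Weltge and Zenklusen [5] improved this to $\Omega(n/\log n)$ for all sizes up to $2^{cn}$, and gave a formulation of polynomial size with $O(n)$ integer variables. We know of no better published lower bound. Schade, Sinha and Weltge [16] proved nearly linear bounds for stable set and knapsack problems.

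In this paper we show that the upper bound is the right one. We prove that for large even $n$, a formulation of $P_n$ with $m$ inequalities and $k\le cn$ integer variables satisfies
$$\log_2 m\ \ge\ c\,n^{1-Ck/n},\tag{1}$$
where $c$ and $C$ are absolute constants. No assumption is made on the coefficients or on the ranges of the integer variables. For $k\le n/\log n$, inequality (1) gives the exponential bounds of [5, 15]. For $k=o(n)$ it gives $m\ge 2^{n^{1-o(1)}}$. We also consider families of mixed-lattices in the original space. There, raising the lattice-dimension from one to a small multiple of $n$ hardly reduces the number of mixed-lattices needed to obtain $P_n$.

The logarithm in [5] comes from replacing the integer variables by a choice among $n^{O(k)}$ affine subspaces. Such a choice carries $O(k\log n)$ bits, while one bit per vertex can already make the graph bipartite and the problem easy. We therefore divide the cost in two. We describe a matching by a partition of the vertices into blocks of constant size and a matching inside each block. The partition has order $n\log n$ bits, so it can afford a loss of $O(k\log n)$ bits. Inside the blocks we lose much less. A topological argument gives one real value of the integer variables that is compatible with *every* choice of matchings on a constant fraction of the blocks. What remains is a linear program containing the matchings of a very sparse family of partitions, and we prove that such a linear program is still large.

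Replacing integrality by an affine subspace is the idea of [5]. The last step builds on Rothvoss's comparison of cuts crossed by one, three and many matching edges [15], and on its information-theoretic treatment by Braun and Pokutta [4]. The conditioning we use comes from lower bounds for set disjointness [2, 14] and from correlation rounding [13]. Our use of Doignon's theorem follows the argument for integer centerpoints of Basu and Oertel [3].

In the next section we collect definitions and tools. Section 3 contains the geometric argument, and Sect. 4 uses it to remove the integer variables. In Sect. 5 we bound the size of the resulting linear program and prove (1). Section 6 treats lattice closures.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$. For a vertex set $U$, $\delta(U)$ is the set of edges with exactly one end in $U$, and we say that these edges *cross* $U$. If $|U|$ is odd and $b$ is a perfect matching, the *slack*
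$$\mathrm{sl}(U,b)=|b\cap\delta(U)|-1$$
is nonnegative. In other words, the odd-set inequality $x(\delta(U))\ge1$ is valid for $P_n$.

### 2.1 Formulations

A *formulation* of a polytope $P$ consists of a polyhedron $Q$ and affine maps $\pi$ and $\sigma$, with $\sigma$ taking values in $\mathbb R^k$, such that
$$P=\mathrm{conv}\{\pi(y): y\in Q,\ \sigma(y)\in\mathbb Z^k\}.$$
We say that it has $k$ *integer variables*. Its *size* is the number $m$ of inequalities defining $Q$. Equations are not counted, and all data may be real. Every vertex of $P$ equals $\pi(y)$ for some $y\in Q$ with $\sigma(y)\in\mathbb Z^k$. Adding an equation to $Q$ gives a formulation of any nonempty face of $P$ with the same $m$ and $k$.

### 2.2 Three known results

**Lemma 1** (Doignon [7]) *Consider a finite family of convex sets in $\mathbb R^k$. If any $2^k$ or fewer of them have a common integer point, then all of them do.*

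Let $\Sigma$ be an alphabet with $q\ge2$ letters. A set $B\subseteq\Sigma^N$ *shatters* $I\subseteq[N]$ if every $a\in\Sigma^I$ is the restriction of an element of $B$. Karpovsky and Milman [11] proved that $B$ shatters a set of size $d$ whenever $|B|>\sum_{j<d}\binom Nj(q-1)^{N-j}$. With $d=\lceil N/(2q)\rceil$, the Chernoff bound gives the following form.

**Lemma 2** *If $|B|>e^{-N/(8q)}q^N$, then $B$ shatters a set of size at least $N/(2q)$.*

The third result is the waist inequality for the standard Gaussian measure $\gamma_N$ on $\mathbb R^N$.

**Lemma 3** (Gromov [9]; see also Klartag [12]) *Let $1\le k\le N$ and let $f:\mathbb R^N\to\mathbb R^k$ be continuous. There is $p\in\mathbb R^k$ such that for all $r>0$,*
$$\gamma_N\big(f^{-1}(p)+rB^N\big)\ge\gamma_k(rB^k),$$
*where $B^N$ and $B^k$ are the closed Euclidean unit balls.*

### 2.3 Entropy

We write $\mathrm{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms. Pinsker's inequality says that two distributions with relative entropy $d$ have $\ell_1$-distance at most $\sqrt{2d}$.

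**Lemma 4** *Let $\xi=(\xi_X)_X$ be a finite family of random variables, where $\xi_X$ takes values in a finite set $A_X$, and let $R$ be another finite-valued random variable. Independently of these, choose $\theta$ uniformly in $[0,1/2]$ and put each index $X$ into a set $S$ independently with probability $\theta$. Then*
$$\mathbb E_S\sum_{X\notin S}I(R;\xi_X\mid\xi_S)\le2\,\mathrm{Ent}(R),$$
$$\mathbb E_S\sum_{X\notin S}\big(\ln|A_X|-\mathrm{Ent}(\xi_X\mid\xi_S)\big)\le2\Big(\sum_X\ln|A_X|-\mathrm{Ent}(\xi)\Big).$$

*Proof* The summands are the increments $\Phi(S\cup\{X\})-\Phi(S)$ of the set functions $\Phi(S)=I(R;\xi_S)$ and $\Phi(S)=\sum_{X\in S}\ln|A_X|-\mathrm{Ent}(\xi_S)$. Both are monotone and vanish at $\emptyset$. For fixed $\theta$,
$$\frac{d}{d\theta}\mathbb E\,\Phi(S)=\mathbb E\sum_X\big(\Phi(S\cup\{X\})-\Phi(S\setminus\{X\})\big)\ge\mathbb E\sum_{X\notin S}\big(\Phi(S\cup\{X\})-\Phi(S)\big).$$
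Integrating over $[0,1/2]$ gives the result. □

## 3 A common point for many subcubes

In this section we consider an arbitrary map from $\Sigma^N$ to $\mathbb Z^k$, where $k$ is a small multiple of $N$. We first find an integer point that is a convex combination with substantial weight on any one of many images.

**Lemma 5** *Let $X$ be a nonempty finite set, let $k\ge1$, let $z:X\to\mathbb Z^k$, and let $K=\mathrm{conv}(z(X))$. There is $w\in\mathbb Z^k$ such that*
$$w\in\tfrac1{k+1}\,z(x)+\tfrac k{k+1}\,K\tag{2}$$
*for at least $2^{-k}|X|$ elements $x\in X$.*

*Proof* For $w\in K\cap\mathbb Z^k$, let $X_w$ be the set of elements that violate (2). Then $w\notin\mathrm{conv}(z(X_w))$. Otherwise Carathéodory's theorem would give a convex combination in which some element of $X_w$ has weight at least $1/(k+1)$, and this element would satisfy (2).

Suppose that $|X\setminus X_w|<2^{-k}|X|$ for every $w\in K\cap\mathbb Z^k$. Then any $2^k$ of the sets $X_w$ share an element $x$, so the corresponding sets $\mathrm{conv}(z(X_w))$ share the integer point $z(x)$. By Lemma 1, all these convex hulls contain a common integer point $w^*\in K$. In particular $w^*\in\mathrm{conv}(z(X_{w^*}))$, a contradiction. □

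The next lemma is the main geometric step. It does not involve integrality.

**Lemma 6** *For every $q\ge2$ there is $c_1>0$ with the following property. If $|\Sigma|=q$, $1\le k\le c_1N$ and $z:\Sigma^N\to\mathbb R^k$, then there are $p\in\mathbb R^k$ and $I\subseteq[N]$ with $|I|\ge N/(4q)$ such that*
$$p\in\mathrm{conv}\{z(x): x_I=a\}\qquad\text{for all }a\in\Sigma^I.$$

*Proof* Choose $\zeta\in(0,1/2)$ whose binary entropy is at most $1/(32q)$. Let $\eta=\zeta/(16q)$ and $c_1=\min\{\zeta\eta^2/4,\,1/(64q)\}$. Note that $N\ge64q$.

Cut the real line into $q$ intervals of equal Gaussian measure, and name them by the letters of $\Sigma$. Let $a(t)$ be the name of the interval containing $t$. Let $\psi(t)$ be the distribution of $a(t+\eta Y)$, where $Y$ is uniform on $[-1,1]$. The map $\psi$ is continuous. It equals the point mass at $a(t)$ if $t$ is farther than $\eta$ from all $q-1$ cut points. For $g\in\mathbb R^N$, let $f(g)$ be the expectation of $z(x)$ when the letters $x_j$ are drawn independently from $\psi(g_j)$. Then $f$ is continuous, and we let $p$ be the point given by Lemma 3.

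Let $g$ be a standard Gaussian vector. By Markov's inequality $\gamma_k(\sqrt{2k}\,B^k)\ge1/2$. So with probability at least $1/2$ there is $g'$ with $f(g')=p$ and $\|g-g'\|_2^2\le2k$. Each $g_j$ lies within $2\eta$ of a cut point with probability at most $2q\eta$. So with probability at least $3/4$, this happens for at most $8q\eta N$ indices.

Both events occur with probability at least $1/4$. In that case let $J$ be the set of indices $j$ such that $g_j$ is within $2\eta$ of a cut point or $|g_j-g'_j|>\eta$. Then
$$|J|\le8q\eta N+2k/\eta^2\le\zeta N.$$
For $j\notin J$, the distribution $\psi(g'_j)$ is the point mass at $a(g_j)$. Therefore
$$p=f(g')\in\mathrm{conv}\{z(x): x_j=a(g_j)\text{ for all }j\notin J\}.$$

The word $(a(g_j))_j$ is uniform in $\Sigma^N$, and there are at most $e^{N/(32q)}$ sets $J$ of size at most $\zeta N$. Hence there is one such $J$ for which the set
$$B=\big\{a\in\Sigma^{[N]\setminus J}: p\in\mathrm{conv}\{z(x):x_{[N]\setminus J}=a\}\big\}$$
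has density at least $\frac14e^{-N/(32q)}>e^{-N/(16q)}$. As $N-|J|\ge N/2$, Lemma 2 shows that $B$ shatters a set $I$ of size at least $N/(4q)$. This set has the required property. □

We now combine the two lemmas and round $p$ to a rational point.

**Proposition 7** *For every $q\ge2$ there is $c_2>0$ with the following property. Let $|\Sigma|=q$, $1\le k\le c_2N$, $z:\Sigma^N\to\mathbb Z^k$ and $K=\mathrm{conv}(z(\Sigma^N))$. For every positive integer $T$ there are $I\subseteq[N]$ with $|I|=\lceil N/(8q^2)\rceil$, a point $w\in\mathbb Z^k$, and a point $p\in K\cap\frac1{(k+1)T}\mathbb Z^k$ such that*

(i) $w\in\frac1{k+1}\,p+\frac k{k+1}\,K$;

(ii) $p\in(1-\frac1T)\,\mathrm{conv}\{z(x):x_I=a\}+\frac1T\,K$ *for all* $a\in\Sigma^I$.

*Proof* Let $c_2=\min\{1/(8q),\,c_1/(2q)\}$. Take $w$ from Lemma 5, and let $B$ be the set of words satisfying (2). By Lemma 2, $B$ shatters a set $I_1$ with $|I_1|\ge N/(2q)$. For each $a\in\Sigma^{I_1}$ fix an extension $x(a)\in B$, and apply Lemma 6 to the map $a\mapsto z(x(a))$. We obtain a point $p_0\in\mathrm{conv}(z(B))$ and a set $I\subseteq I_1$, which we shrink to the stated size, such that $p_0\in\mathrm{conv}\{z(x):x_I=a\}$ for all $a\in\Sigma^I$.

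Write $p_0=\sum_{j=0}^k\alpha_jz(x^j)$ as a convex combination with $x^j\in B$. Round each number $(1-1/T)\alpha_j$ up to a multiple of $1/((k+1)T)$. The rounded numbers sum to at most one, and we increase one of them to make the sum equal to one. Let $p$ be the resulting combination of the points $z(x^j)$. Then $p\in(1-1/T)p_0+(1/T)K$, which gives (ii). Averaging (2) over the words $x^j$ gives (i). □

## 4 Removing the integer variables

Fix a set $\Gamma$ of 16 elements. A *layout* of a vertex set $V$ with $|V|=16N$ is a bijection $D:[N]\times\Gamma\to V$. We write $D_j$ for the map $D(j,\cdot)$ and call the sets $D_j(\Gamma)$ the *blocks* of $D$. A perfect matching *respects* $D$ if each of its edges lies inside a block. For a family $\mathcal D$ of layouts of $V$, we define:

- $\mathcal B$, the set of perfect matchings that respect some $D\in\mathcal D$;
- $\mathcal E$, the family of sets that are unions of blocks of some $D\in\mathcal D$;
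- $\mathcal U$, the family of odd sets obtained from a member of $\mathcal E$ by adding one vertex.

**Definition 8** A *factorization* of $\mathcal D$ with $\mu$ terms consists of functions $\lambda_r:\mathcal U\to\mathbb R_+$ and $s_r:\mathcal B\to\mathbb R_+$, for $r\in[\mu]$, such that
$$\mathrm{sl}(U,b)\le\sum_{r}\lambda_r(U)s_r(b)\le\mathrm{sl}(U,b)+1/N\qquad\text{for all }U\in\mathcal U,\ b\in\mathcal B.$$

Here $U$ and $b$ may come from different members of $\mathcal D$.

**Proposition 9** *There is $c_3>0$ such that the following holds for all multiples $n$ of 16. Suppose that $P_n$ has a formulation of size $m$ with $1\le k\le c_3n$ integer variables. Then for some $N$ with $c_3n\le N\le n/16$, there is a family $\mathcal D$ of layouts of a set of $16N$ vertices such that*
$$|\mathcal D|\ge(16N)!\;2^{-n}\,n^{-9k}$$
*and $\mathcal D$ has a factorization with $m+1$ terms.*

*Proof* Let $(Q,\pi,\sigma)$ be the formulation. For each perfect matching $b$, fix $y_b\in Q$ such that $\sigma(y_b)\in\mathbb Z^k$ and $\pi(y_b)$ is the incidence vector of $b$. For an odd set $U$, define the affine function
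$$S_U(y)=\sum_{e\in\delta(U)}\pi(y)_e-1.$$
It is nonnegative at all $y\in Q$ with $\sigma(y)\in\mathbb Z^k$, and it lies in $[0,n]$ on the convex hull of the points $y_b$.

**Step 1. We choose the family $\mathcal D$.**

Let $\Sigma$ be the set of the $q=15!!$ perfect matchings of $\Gamma$. For a layout $D$ of all $n$ vertices, the matchings respecting $D$ correspond to the words in $\Sigma^{n/16}$. Let $Y_D\subseteq Q$ be the convex hull of their points $y_b$. Apply Proposition 7 to the map $b\mapsto\sigma(y_b)$ on these matchings, with $T=n^3$. Here $K=\sigma(Y_D)$, and we obtain $I_D$, $w_D$ and $p_D$. All the sets $I_D$ have the same size $N=\lceil n/(128q^2)\rceil$.

Color $D$ by the set $I_D$ and by the class of $p_D$ modulo $2(k+1)T\,\mathbb Z^k$. The number of colors is at most $2^n(2(k+1)^2T^2)^k\le2^nn^{9k}$. Take a largest color class, and let $I$ be its common index set.

There are $n!/(16N)!$ possible restrictions of a layout to the indices outside $I$. Let $\mathcal D$ consist of the members of the class that have the most frequent restriction. The blocks indexed by $I$ then cover the same set $V$ for all $D\in\mathcal D$, and we also regard the members of $\mathcal D$ as layouts of $V$. The size of $\mathcal D$ is as claimed. Define
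$$A=\mathrm{aff}\{p_D:D\in\mathcal D\},\qquad Q'=\{y\in Q:\sigma(y)\in A\}.$$
The polyhedron $Q'$ is defined by $m$ inequalities and some equations.

**Step 2. We show that $S_U(y)\ge-1/n$ for all $U\in\mathcal U$ and $y\in Q'$.**

Let $U$ be a union of blocks of $D^0\in\mathcal D$ together with one more vertex. Every matching that respects $D^0$ has exactly one edge crossing $U$, so $S_U$ vanishes on $Y_{D^0}$.

Choose $D^1,\dots,D^d\in\mathcal D$, with $d\le k$, such that the points $p_j=p_{D^j}$ for $j=0,\dots,d$ affinely span $A$. Choose $y_j\in Y_{D^j}$ with $\sigma(y_j)=p_j$. By Proposition 7(i), there is $\hat y\in Y_{D^0}$ such that $p_0+k\sigma(\hat y)=(k+1)w_{D^0}$.

Write $\sigma(y)=p_0+\sum_{j\ge1}a_j(p_j-p_0)$, and choose $\epsilon_j\in[0,1/T)$ with $a_j+\epsilon_j\in\frac1T\mathbb Z$. The point
$$y^*=\frac1{2(k+1)}\Big(y+\sum_{j\ge1}\epsilon_jy_j+\Big(1-\sum_{j\ge1}\epsilon_j\Big)y_0\Big)+\frac k{k+1}\,\hat y$$
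is a convex combination of points of $Q$. Moreover,
$$\sigma(y^*)=w_{D^0}+\sum_{j\ge1}(a_j+\epsilon_j)\frac{p_j-p_0}{2(k+1)}.$$
This vector is integral, because all $p_j$ have the same color. Hence $S_U(y^*)\ge0$. As $S_U(y_0)=S_U(\hat y)=0$, we get
$$S_U(y)\ge-\sum_{j\ge1}\epsilon_jS_U(y_j)\ge-kn/T\ge-1/n.$$

**Step 3. We construct the factorization.**

Let $b\in\mathcal B$, and choose $D\in\mathcal D$ that $b$ respects. By Proposition 7(ii), there is a point
$$y(b)=(1-1/T)\,y'+(1/T)\,y''\qquad\text{with}\qquad\sigma(y(b))=p_D.$$
Here $y''\in Y_D$, and $y'$ is a convex combination of points $y_{b'}$ for matchings $b'\supseteq b$. Thus $y(b)\in Q'$, and $S_U(y')=\mathrm{sl}(U,b)$ for all $U\in\mathcal U$.

By Step 2 and Farkas' lemma, the function $S_U+1/n$ agrees on $Q'$ with a nonnegative combination of the constant $1$ and the slacks of the $m$ inequalities. Let the $\lambda_r(U)$ be the coefficients of this combination. Let the $s_r(b)$ be the values of these $m+1$ functions at $y(b)$, divided by $1-1/T$. Then
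$$\sum_r\lambda_r(U)s_r(b)=\mathrm{sl}(U,b)+\frac{S_U(y'')/T+1/n}{1-1/T}.$$
The last term lies in $[0,2/n]$, and $2/n\le1/N$. □

## 5 Factorizations of sparse families of layouts

In this section we prove that factorizations are large even if $\mathcal D$ contains only a tiny fraction of all layouts. Throughout Sects. 5.1–5.3, $\mathcal D$ is a family of layouts of a set $V$ of $16N$ vertices with
$$|\mathcal D|\ge(16N)!\;N^{-\gamma N},\qquad\gamma\ge0,\tag{3}$$
and $\lambda_r,s_r$ is a factorization of $\mathcal D$ with $\mu$ terms. We assume that
$$\varepsilon=\sqrt{\gamma+1/\ln N}$$
is smaller than a suitable absolute constant. All constants hidden in $O(\cdot)$ are absolute.

### 5.1 Patterns in one block

Let $\Gamma=\{1,\dots,7,1',\dots,7',u,v\}$, and regard $[7]$ as the point set of the Fano plane. There are seven lines, each line has three points, and any two lines meet in exactly one point. For a line $\ell$ define
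$$\rho_\ell=\ell\cup\{u,v\},\qquad O_\ell=\{t,t':t\in[7]\setminus\ell\},\qquad H_\ell=\Gamma\setminus O_\ell.$$
Both $O_\ell$ and $H_\ell$ have eight elements. Let $\rho_*=[7]\cup\{u,v\}$, and let $F$ be the perfect matching consisting of $uv$ and the seven edges $tt'$.

For $t\in\ell$, the other two lines through $t$ split $[7]\setminus\ell$ into two pairs. Let $F_{\ell,t}$ be the perfect matching that agrees with $F$ on $H_\ell$, and on $O_\ell$ consists of these two pairs and their primed copies. Counting crossing edges gives
$$\begin{gathered}\mathrm{sl}(\rho_*,F)=6,\qquad\mathrm{sl}(\rho_\ell,F)=\mathrm{sl}(\rho_\ell,F_{\ell,t})=\mathrm{sl}(\rho_*,F_{\ell,t})=2,\\ \mathrm{sl}(\rho_{\ell'},F_{\ell,t})=0\quad\text{if }\ell\cap\ell'=\{t\}.\end{gathered}\tag{4}$$

**Lemma 10** *For all nonnegative numbers $x_*$, $x_\ell$, $y$ and $y_{\ell,t}$,*
$$\sum_\ell x_\ell\,y\ \le\ 2x_*y+2\sum_{\ell\ne\ell'}x_{\ell'}\,y_{\ell,\ell\cap\ell'}+\sum_\ell\sum_{t\in\ell}\Big(2x_\ell\,|y-y_{\ell,t}|+4\,|x_\ell-x_*|\,y_{\ell,t}\Big).$$

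*Proof* Call $\ell$ *regular* if $x_*\ge x_\ell/2$ and $y_{\ell,t}\ge y/2$ for all $t\in\ell$. Suppose that $\ell$ is not regular. If $y_{\ell,t}<y/2$ for some $t$, then $x_\ell y\le2x_\ell|y-y_{\ell,t}|$. Otherwise $x_*<x_\ell/2$, and $x_\ell y\le4|x_\ell-x_*|y_{\ell,t}$ for every $t\in\ell$.

If exactly one line $\ell$ is regular, then $x_\ell y\le2x_*y$. If there are at least two, then each regular line $\ell'$ satisfies $x_{\ell'}y\le2x_{\ell'}y_{\ell,\ell\cap\ell'}$ for another regular line $\ell$. Adding these bounds gives the claim. □

We will apply this inequality to averages of the terms of the factorization. By (4), its left side will add up to about $7\cdot2=14$ and the first term on its right side to about $2\cdot6=12$. It will remain to show that the other terms are small.

### 5.2 A random experiment

We make the following random choices.

1. Choose $D\in\mathcal D$, $i\in[N]$ and $\theta\in[0,1/2]$ uniformly and independently.
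2. Treat the blocks independently. With probability $1/2$, block $j$ forms a single *part*. Otherwise it is *split* along a uniformly random line $\ell$ into the two parts $D_j(H_\ell)$ and $D_j(O_\ell)$.
3. Treat the parts independently. For a part $X$, choose a uniform perfect matching $\kappa_X$ of $X$, and a uniform union $\rho_X$ of edges of $\kappa_X$. Toss a fair coin to decide the *kind* of $X$, which is either *row* or *column*. Finally, *pin* $X$ with probability $\theta$.

The *secret* $\xi_X$ is $\rho_X$ for a row part and $\kappa_X$ for a column part. The other member of the pair $(\kappa_X,\rho_X)$ is *public*. The *record* of $X$ consists of its kind, its public member, whether it is pinned, and its secret if it is pinned. Given $D$, the parts and all records, the secrets of the unpinned parts are independent. Each is uniform among the values for which no edge of $\kappa_X$ crosses $\rho_X$.

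Let $b=\bigcup_X\kappa_X$ and $E=\bigcup_X\rho_X$. Let $G$ be the event that $E\in\mathcal E$, and let $\tau=\Pr[G]$.

Let $Z$ consist of $D$, $i$, $\theta$, and the parts and records of all blocks other than block $i$. Let $b_0$ and $E_0$ be the portions of $b$ and $E$ outside block $i$. Given $Z$, they are independent, and no edge of $b_0$ crosses $E_0$. For an even set $\rho\subseteq\Gamma$ define the random variable
$$\tau(\rho)=\Pr\big[E_0\cup D_i(\rho)\in\mathcal E\ \big|\ Z\big].$$
For an odd set $\rho\subseteq\Gamma$ containing $v$, and a perfect matching $\kappa$ of $\Gamma$, define
$$\bar\lambda_r(\rho)=\mathbb E\Big[\mathbf 1\big\{E_0\cup D_i(\rho\setminus\{v\})\in\mathcal E\big\}\,\lambda_r\big(E_0\cup D_i(\rho)\big)\ \Big|\ Z\Big],$$
$$\bar s_r(\kappa)=\mathbb E\big[s_r(b_0\cup D_i(\kappa))\ \big|\ Z\big].$$
The indicator guarantees that the argument of $\lambda_r$ belongs to $\mathcal U$. By conditional independence and Definition 8,
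$$\tau(\rho\setminus\{v\})\,\mathrm{sl}(\rho,\kappa)\ \le\ \sum_r\bar\lambda_r(\rho)\bar s_r(\kappa)\ \le\ \tau(\rho\setminus\{v\})\big(\mathrm{sl}(\rho,\kappa)+1/N\big).\tag{5}$$

### 5.3 Four estimates

We first show that $\tau$ is much larger than the density of $\mathcal D$. The reason is that a layout is determined, up to a few bits per block, by about $\log_2N$ members of $\mathcal E$.

**Lemma 11** *We have $\tau\ge2^{-O(\varepsilon^2N)}$. In particular, $\tau\ge2^{-N}$.*

*Proof* For a perfect matching $b$ of $V$, let $\mathcal D_b$ be the set of layouts in $\mathcal D$ that $b$ respects. Let $\mathcal E_b$ be the set of members of $\mathcal E$ that are unions of edges of $b$.

There are at most $(16N)^{8N}$ perfect matchings, and each occurs in the experiment with probability at most $|\mathcal D_b|/|\mathcal D|$. So with probability at least $1/2$,
$$|\mathcal D_b|\ge\frac{|\mathcal D|}{2(16N)^{8N}}\ge N^{(8-\gamma)N}\,2^{-O(N)}.$$

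Write the block indices in binary with $L=\lceil\log_2N\rceil$ digits. For $D\in\mathcal D_b$ and each digit position, the union of the blocks whose index has a one in this position belongs to $\mathcal E_b$. These $L$ sets determine the ordered list of blocks. Hence $|\mathcal D_b|\le|\mathcal E_b|^L(16!)^N$. With probability at least $1/2$ we therefore have
$$\log_2|\mathcal E_b|\ge(8-\gamma)N-O(N/\ln N).$$
Given $b$, the set $E$ is uniform among the $2^{8N}$ unions of edges of $b$. The claim follows. □

Next we show that $\tau(\rho)$ hardly depends on $\rho$.

**Lemma 12** *For every even set $\rho\subseteq\Gamma$,*
$$\mathbb E\,|\tau(\rho)-\tau(\emptyset)|=O(\varepsilon)\,\tau\qquad\text{and}\qquad\mathbb E\,\tau(\rho)=(1+O(\varepsilon))\,\tau.$$

*Proof* Let $Z_0$ consist of $D$, the parts, their kinds and their public members. Given $Z_0$ and $G$, the vector of all secrets is uniform on a subset of relative size $\Pr[G\mid Z_0]$, and it is independent of $\theta$ and of the set of pinned parts. By Jensen's inequality,
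$$\mathbb E\big[\ln(1/\Pr[G\mid Z_0])\ \big|\ G\big]\le\ln(1/\tau).$$

For an unpinned part $X$, consider the distribution of $\xi_X$ given $G$, $D$, the parts and all records. Let $d_X$ be its relative entropy with respect to the uniform distribution. Lemmas 4 and 11 give
$$\mathbb E\Big[\sum_{X\text{ unpinned}}d_X\ \Big|\ G\Big]\le2\ln(1/\tau)=O(\varepsilon^2N).\tag{6}$$

Choose a perfect matching $\kappa$ of $\Gamma$ such that $\rho$ is a union of edges of $\kappa$. Let $\mathcal A$ be the event that block $i$ is a single unpinned row part with matching $D_i(\kappa)$. Then $\Pr[\mathcal A\mid Z]$ is at least a positive absolute constant. Let $\bar\tau$ be the average of $\tau(\rho')$ over the 256 unions $\rho'$ of edges of $\kappa$. Then $\Pr[G\mid Z,\mathcal A]=\bar\tau$, and so $\mathbb E\,\bar\tau=O(\tau)$.

Given $Z$, $\mathcal A$ and $G$, the secret of block $i$ equals $D_i(\rho')$ with probability $\tau(\rho')/(256\bar\tau)$. Let $d$ be the relative entropy of this distribution with respect to the uniform one. As $i$ is uniform in $[N]$, inequality (6) implies that $\mathbb E[\bar\tau d]=O(\varepsilon^2)\tau$. By Pinsker's inequality and the Cauchy–Schwarz inequality,
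$$\frac1{256}\,\mathbb E\sum_{\rho'}|\tau(\rho')-\bar\tau|\le\mathbb E\big[\bar\tau\sqrt{2d}\big]\le\sqrt{2\,\mathbb E[\bar\tau]\,\mathbb E[\bar\tau d]}=O(\varepsilon)\tau.$$
Both $\rho$ and $\emptyset$ occur among the sets $\rho'$, which proves the first claim. The second follows because $\tau$ is a weighted average of the numbers $\mathbb E\,\tau(\rho')$ over the even sets $\rho'\subseteq\Gamma$. □

The *view* $W$ consists of $\theta$ and the unordered collection of all parts, as subsets of $V$, with their records. It does not say which pairs of parts form a block. Suppose that a list $\Lambda(W,H)$ of parts is given for every view $W$ and every part $H$ of size eight. We call block $j$ *exposed* if it is split along some line $\ell$ and $D_j(O_\ell)\in\Lambda(W,D_j(H_\ell))$.

**Lemma 13** *For every $\beta\in(0,1)$ there is $c_\beta\in(0,1]$ such that the following holds for $\Delta=c_\beta N^{1-\gamma/\beta}$. If all lists have at most $\Delta$ elements, then*
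$$\Pr[G\text{ holds and block }i\text{ is exposed}]\le2\beta\tau.$$

*Proof* The choices in steps 2 and 3 of the experiment can be made on $[N]\times\Gamma$, independently of $D$. Fix these choices and $\theta$. Suppose that $N_1$ blocks are single parts and $N_2$ blocks are split. We count the layouts for which at least $h=\lceil\beta N\rceil$ blocks are exposed, and we may assume that $N_2\ge h$.

The number of possible views is at most $2^{O(N)}(16N)!/(N_1!\,(2N_2)!)$. Given the view, the layout is determined by the following data:

- the indices of $h$ exposed blocks, with at most $2^N$ choices;
- the positions of the parts of size 16, with $N_1!$ choices;
- the positions of the parts of size eight, with at most $(2N_2)^{2N_2-h}\Delta^h$ choices, since the second part of an exposed block lies in the list of its first part;
- the labelling of the vertices inside each part, with $2^{O(N)}$ choices.

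We have $(2N_2)^{2N_2}\le e^{2N}(2N_2)!$ and $(2N_2)^{-h}\le h^{-h}\le e^NN^{-h}$. So the number of these layouts is at most $2^{O(N)}(16N)!\,(\Delta/N)^{\beta N}$.

By (3), the probability that at least $\beta N$ blocks are exposed is at most $2^{O(N)}c_\beta^{\beta N}$. For small enough $c_\beta$, this is at most $\beta2^{-N}\le\beta\tau$. If fewer blocks are exposed, then block $i$ is one of them with probability at most $\beta$. □

The last estimate says that the terms of a small factorization hardly notice a change on $D_i(O_\ell)$.

**Lemma 14** *Let $\beta$ and $\Delta$ be as in Lemma 13, and suppose that $\ln\mu\le\beta^2\Delta$. For every line $\ell$ and every $t\in\ell$, both*
$$\mathbb E\sum_r\big|\bar\lambda_r(\rho_\ell)-\bar\lambda_r(\rho_*)\big|\,\bar s_r(F_{\ell,t})\qquad\text{and}\qquad\mathbb E\sum_r\bar\lambda_r(\rho_\ell)\,\big|\bar s_r(F)-\bar s_r(F_{\ell,t})\big|$$
*are $O(\sqrt\beta+\varepsilon)\,\tau$.*

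*Proof* We prove the two bounds together, in four steps.

**Step 1. We modify the experiment in block $i$.**

Split block $i$ into $H=D_i(H_\ell)$ and $O=D_i(O_\ell)$. On $H$ we use the set $D_i(\rho_\ell)$ and the edges of $D_i(F)$, with no randomness. For the first bound, let $O$ be a row part whose public matching is the restriction of $D_i(F_{\ell,t})$. For the second bound, let $O$ be a column part whose public set is empty. In both cases the secret of $O$ is uniform on its set $A$ of possible values, and $O$ is pinned with probability $\theta$. The other blocks are as before.

Each $a\in A$ determines an odd set $\rho^a\subseteq\Gamma$ containing $v$ and a perfect matching $\kappa^a$ of $\Gamma$, with $\mathrm{sl}(\rho^a,\kappa^a)=2$. In each case, the quantity to be bounded has the form
$$\mathbb E\sum_r\big|\bar\lambda_r(\rho^a)\bar s_r(\kappa^a)-\bar\lambda_r(\rho^{a'})\bar s_r(\kappa^{a'})\big|\tag{7}$$
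for two fixed values $a,a'\in A$.

When the secret of $O$ is $a$, let $U=E_0\cup D_i(\rho^a)$ and $b=b_0\cup D_i(\kappa^a)$. Let $G^*$ be the event that $U\setminus\{D_i(v)\}\in\mathcal E$. Let $\tau_a=\tau(\rho^a\setminus\{v\})$, and let $\bar\tau$ be the average of $\tau_a$ over $A$. By Lemma 12,
$$\Pr[G^*]=\mathbb E\,\bar\tau=(1+O(\varepsilon))\tau.$$
On the event $G^*$, draw $R\in[\mu]$ with probabilities proportional to $\lambda_r(U)s_r(b)$.

**Step 2. We show that $R$ carries information on few parts.**

The *modified view* $W^*$ consists of $\theta$, the unordered collection of the parts other than $H$ with their records, and the restriction of $D_i$ to $H_\ell$. It does not say which part is $O$.

Condition on $Z$, the record of $O$, and $G^*$. The joint distribution of $R$ and the unpinned secrets then depends only on $W^*$. Indeed, $U$, $b$ and the vertex $D_i(v)$ are determined by $W^*$ and these secrets. For an unpinned part $X$, let $J(W^*,X)$ be the mutual information of $R$ and $\xi_X$ under this distribution, and let it be zero if $G^*$ is impossible.

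Apply Lemma 4 conditionally on $G^*$, $D$, $i$, the parts, their kinds and their public members. This gives
$$\mathbb E\Big[\sum_XJ(W^*,X)\ \Big|\ G^*\Big]\le2\ln\mu\le2\beta^2\Delta.$$
Call $W^*$ *crowded* if more than $\Delta/8!$ parts $X$ have $J(W^*,X)>\beta$. By Markov's inequality,
$$\Pr[W^*\text{ is crowded}\mid G^*]=O(\beta).$$
Let $L(W^*)$ be the set of parts with $J(W^*,X)>\beta$. If $W^*$ is crowded or cannot occur, let $L(W^*)$ be empty instead.

**Step 3. We show that $O$ is rarely one of these parts.**

From now on, $W^*$ denotes the modified view obtained when $O$ is unpinned. It is a function of $Z$. As $O$ is unpinned with probability at least $1/2$, Step 2 gives
$$\mathbb E\big[\bar\tau\,\mathbf 1\{W^*\text{ is crowded}\}\big]=O(\beta)\tau.\tag{8}$$

Consider a view $W$ of the original experiment and a part $H'$ of size eight. Deleting $H'$ and choosing a bijection from $H_\ell$ to $H'$ produces one of $8!$ modified views. Let $\Lambda(W,H')$ be the union of their sets $L(\cdot)$. These lists have at most $\Delta$ elements.

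In the original experiment, let $\mathcal A$ be the event that block $i$ is split along $\ell$, that $O$ is unpinned and has the kind and public member prescribed in Step 1, and that $H$ is an unpinned column part with empty public set. Then $\Pr[\mathcal A\mid Z]$ is at least a positive absolute constant. If $\mathcal A$ holds and $O\in L(W^*)$, then block $i$ is exposed. Writing $\tau'=\Pr[G\mid Z,\mathcal A]$, we conclude from Lemma 13 that
$$\mathbb E\big[\tau'\,\mathbf 1\{O\in L(W^*)\}\big]=O(\beta)\tau.$$
Both $\tau'$ and $\bar\tau$ are averages of variables $\tau(\rho)$, so Lemma 12 gives $\mathbb E|\tau'-\bar\tau|=O(\varepsilon)\tau$. Together with (8), and with $J=J(W^*,O)$, this yields
$$\mathbb E\big[\bar\tau\,\mathbf 1\{J>\beta\}\big]=O(\beta+\varepsilon)\tau.\tag{9}$$

**Step 4. We bound (7).**

Let $\nu(r,a)=\Pr[G^*\text{ and }R=r\mid Z,\ \xi_O=a]$, so that $\sum_r\nu(r,a)=\tau_a$. On $G^*$, the sum $\sum_r\lambda_r(U)s_r(b)$ lies in $[2,2+1/N]$. Therefore
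$$\sum_r\big|\bar\lambda_r(\rho^a)\bar s_r(\kappa^a)-2\nu(r,a)\big|\le\tau_a/N.\tag{10}$$

Given $Z$ and $G^*$, the pair $(R,\xi_O)$ has distribution $\nu/(|A|\bar\tau)$ and mutual information $J$. Let $\nu_R$ be the marginal distribution of $R$. Pinsker's inequality gives
$$\sum_{r,a}|\nu(r,a)-\nu_R(r)\tau_a|\le|A|\,\bar\tau\min\{2,\sqrt{2J}\}.$$
Hence
$$\sum_r|\nu(r,a)-\nu(r,a')|\le|A|\,\bar\tau\min\{2,\sqrt{2J}\}+|\tau_a-\tau_{a'}|.$$
By (9) and Lemma 12, the right side has expectation $O(\sqrt\beta+\varepsilon)\tau$. As $1/N\le\varepsilon$, inequality (10) gives the same bound for (7). □

### 5.4 The lower bounds

**Theorem 1** *There are constants $c_4,C_4,\gamma_0>0$ such that the following holds for all sufficiently large $N$ and all $\gamma\in[0,\gamma_0]$. If a family $\mathcal D$ of layouts satisfies (3) and has a factorization with $\mu$ terms, then*
$$\ln\mu\ge c_4N^{1-C_4\gamma}.$$

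*Proof* Let $\beta\in(0,1)$, and suppose that $\ln\mu\le\beta^2\Delta$. For each $r$, apply Lemma 10 with
$$x_*=\bar\lambda_r(\rho_*),\qquad x_\ell=\bar\lambda_r(\rho_\ell),\qquad y=\bar s_r(F),\qquad y_{\ell,t}=\bar s_r(F_{\ell,t}).$$
Sum over $r$ and take expectations. By (4), (5) and Lemma 12, the left side is at least $(14-O(\varepsilon))\tau$. For the same reasons, the first term on the right is at most $(12+O(\varepsilon))\tau$ and the second is $O(1/N)\tau$. By Lemma 14, the remaining terms are $O(\sqrt\beta+\varepsilon)\tau$. As $\tau>0$, we obtain
$$14\le12+O(\sqrt\beta+\varepsilon).$$
This is false if $\beta$ and $\gamma_0$ are small enough absolute constants and $N$ is large. Hence $\ln\mu>\beta^2c_\beta N^{1-\gamma/\beta}$ for this $\beta$. □

We can now prove our main result.

**Theorem 2** *There are constants $c,C>0$ such that the following holds for all sufficiently large even $n$. Every formulation of $P_n$ with $k\le cn$ integer variables has size at least $2^{c\,n^{1-Ck/n}}$. The same holds for the matching polytope of the complete graph on $n$ vertices.*

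*Proof* The polytope $P_n$ is a face of the matching polytope, and $P_{n-2}$ is affinely isomorphic to a face of $P_n$. So it suffices to consider $P_n$ when $n$ is a multiple of 16. We may also assume that $k\ge1$. These reductions only affect the constants.

Proposition 9 gives a family $\mathcal D$ with $N=\Theta(n)$ that has a factorization with $m+1$ terms. It satisfies (3) with
$$\gamma=\frac{n\ln2+9k\ln n}{N\ln N}=O\Big(\frac kn+\frac1{\ln n}\Big).$$
If $c$ is small and $n$ is large, then $\gamma\le\gamma_0$. Theorem 1 now gives
$$\ln(m+1)\ge c_4\,N\,n^{-C_4\gamma}=\Omega\big(n^{1-Ck/n}\big)$$
for an absolute constant $C$, because $n^{O(1/\ln n)}=O(1)$. For $c\le1/(2C)$ the right side tends to infinity, and the result follows after decreasing $c$. □

**Corollary 15** *There is $c'>0$ such that for every $\delta\in(0,1)$ and all sufficiently large even $n$, every formulation of $P_n$ of size at most $2^{n^{1-\delta}}$ has at least $c'\delta n$ integer variables. Consequently, for fixed $\delta$, the minimum number of integer variables in such a formulation is $\Theta(n)$.*

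*Proof* Let $c'=\min\{c,1/(2C)\}$. If $k\le c'\delta n$, then Theorem 2 gives size at least $2^{cn^{1-\delta/2}}$, which exceeds $2^{n^{1-\delta}}$ for large $n$. The upper bound is the formulation of polynomial size in [5]. □

## 6 Lattice closures of the fractional matching polytope

We now return to the setting of [6], with many mixed-lattices and no additional variables. Let
$$P=\{x\ge0: x(\delta(\{j\}))=1\text{ for all vertices }j\}$$
be the fractional perfect matching polytope of the complete graph on $n$ vertices, where $n\ge6$ is even. Each odd-set inequality is obtained by requiring the sum of the variables inside the odd set to be integral. So $2^{n-2}$ mixed-lattices of lattice-dimension one give $P_n$. We first show that a mixed-lattice of larger lattice-dimension still implies few of these inequalities.

**Lemma 16** *Let $M=\{x:Wx\in\mathbb Z^k\}$ with $W$ integral. The number of cuts $\delta(U)$ with $|U|$ odd for which $x(\delta(U))\ge1$ is valid on $P\cap M$ is at most*
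$$\big(1+2^{5k}(n+1)^4\big)\sum_{j\le4k+1}\binom nj.$$

*Proof* The sum of binomial coefficients bounds the number of cuts having a side with at most $4k+1$ vertices. Consider any other cut $\delta(U)$ whose inequality is valid. The *signature* of an edge set is the image of its incidence vector under $W$, taken modulo 2. Call a cycle *internal* if it lies on one side of the cut.

Choose a maximal collection of vertex-disjoint internal 4-cycles whose signatures are linearly independent. Let $A$ be the set of their vertices and let $L\subseteq\mathbb F_2^k$ be the span of their signatures. Then $|A|\le4k$, and every internal 4-cycle avoiding $A$ has its signature in $L$. Choose a triangle avoiding $A$ on each side of the cut.

Suppose that the sum of the signatures of the two triangles lies in $L$. Then the triangles and some of the chosen 4-cycles have total signature zero. Give their edges the value $1/2$. An even number of vertices remains on each side, and we match them within their sides using edges of value one. The resulting point lies in $P\cap M$ and has $x(\delta(U))=0$, a contradiction.

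So there is a linear form $\phi$ on $\mathbb F_2^k$ that vanishes on $L$ and takes different values on the signatures of the two triangles. Two triangles with a common edge differ by a 4-cycle. Hence $\phi$ takes one value on all triangles avoiding $A$ on a given side. Name the sides so that this value is 1 on $U$ and 0 on its complement.

If $U$ and $U'$ lead to the same pair $(\phi,A)$, then neither $U\setminus(U'\cup A)$ nor $U'\setminus(U\cup A)$ contains a triangle. Each of these sets thus has at most two vertices. So a given pair $(\phi,A)$ arises from at most $2^{4k}(n+1)^4$ sets $U$. There are at most $2^k\sum_{j\le4k}\binom nj$ pairs, and the bound follows. □

**Theorem 3** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large even $n$. If $\mathcal M$ is a family of mixed-lattices of lattice-dimension at most $c_\varepsilon n$ and $\mathrm{Cl}(P,\mathcal M)=P_n$, then $|\mathcal M|\ge2^{(1-\varepsilon)n}$.*

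*Proof* We may assume that $\mathcal M$ is finite. The polytopes $P$ and $P_n$ have the same affine hull. The $2^{n-2}-n$ odd cuts with at least three vertices on each side define distinct facets of $P_n$; see [17]. As $P_n$ is the intersection of the finitely many polytopes $\mathrm{conv}(P\cap M)\subseteq P$, each of these facet inequalities is valid for one of them. If $c_\varepsilon$ is small enough and $n$ is large, then Lemma 16 shows that each $M$ accounts for at most $2^{\varepsilon n/2}$ of the cuts. □

## 7 Concluding remarks

We have determined, up to a constant factor, the number of integer variables needed to describe the matching polytope with at most $2^{n^{1-\delta}}$ inequalities. We made no attempt to optimize the constants, and the ones in our proof are very small.

For sizes of the form $2^{\Omega(n)}$, Theorem 2 gives only the bound $\Omega(n/\log n)$ of [5]. We do not know whether a linear bound holds there. Strengthening Theorem 1 cannot settle this. If all blocks are confined to $N^\alpha$ fixed groups of vertices of equal size, then (3) holds with $\gamma=O(\alpha+1/\ln N)$. Listing the subsets of each group then gives a factorization with $2^{O(N^{1-\alpha})}$ terms. A linear bound at exponential size would therefore need a reduction that loses fewer than order $k\log n$ bits on the layouts.

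Theorem 2 allows additional variables but one mixed-lattice, and Theorem 3 allows many mixed-lattices but no additional variables. It is natural to ask for a common generalization. Can $P_n$ be the projection of a closure $\mathrm{Cl}(Q,\mathcal M)$ in which $Q$ has polynomially many facets and $\mathcal M$ consists of polynomially many mixed-lattices of lattice-dimension $o(n)$?

## References

1. Bader, J., Hildebrand, R., Weismantel, R., Zemmer, K.: Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. Math. Program. **169**, 565–584 (2018)
2. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. **68**, 702–732 (2004)
3. Basu, A., Oertel, T.: Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. **27**, 866–889 (2017)
4. Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. In: Proceedings of SODA 2015, pp. 837–846 (2015)
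5. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: Proceedings of SODA 2018, pp. 788–807 (2018). arXiv:1712.02176
6. Dash, S., Günlük, O., Morán R., D.A.: Lattice closures of polyhedra. Math. Program. **181**, 119–147 (2020)
7. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. **3**, 71–85 (1973)
8. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
9. Gromov, M.: Isoperimetry of waists and concentration of maps. Geom. Funct. Anal. **13**, 178–215 (2003)
10. Hildebrand, R., Weismantel, R., Zenklusen, R.: Extension complexity lower bounds for mixed-integer extended formulations. In: Proceedings of SODA 2017 (2017). arXiv:1611.00707
11. Karpovsky, M.G., Milman, V.D.: Coordinate density of sets of vectors. Discrete Math. **24**, 177–184 (1978)
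12. Klartag, B.: Convex geometry and waist inequalities. Geom. Funct. Anal. **27**, 130–164 (2017)
13. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA 2012, pp. 373–387 (2012)
14. Razborov, A.A.: On the distributional complexity of disjointness. Theor. Comput. Sci. **106**, 385–390 (1992)
15. Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM **64**, Article 41 (2017)
16. Schade, J., Sinha, M., Weltge, S.: Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. In: Proceedings of IPCO 2024 (2024)
17. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
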